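\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Texp}{\operatorname{Texp}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{Spontaneous symmetry breaking in the SYK model\\ with periodic fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bogoliubov quasi-averages of replica-off-diagonal operators in the SYK model at fixed even $q$. If a positive fraction of the fermions is periodic in time, we prove that the symmetry reversing the sign of one replica is spontaneously broken. This holds at every nonzero complex inverse temperature, including real time, for all but an exponentially small fraction of the samples. The source is either a static positive combination of the off-diagonal Green function and self-energy, or the Green function alone with a suitable, sample-dependent time profile. In the latter case the saddle point equation of the 0-dimensional model gives a lower bound for the order parameter. If all fermions are antiperiodic, the same quasi-averages vanish at every positive temperature. No saddle point approximation is used.
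\end{abstract}

\section{Introduction}

Spontaneous symmetry breaking is a failure of two limits to commute. In Bogoliubov's method \cite{Bog} one adds a small symmetry breaking source, takes the thermodynamic limit, and only then removes the source. In the SYK model \cite{SY,AK,MS} with replicas, a basic symmetry reverses the sign of all fermions in one replica. Its order parameter is the replica-off-diagonal Green function, which appears both in the search for a spin glass phase and in the description of wormholes.

Aref'eva and Volovich \cite{AV} found that this symmetry is spontaneously broken in the 0-dimensional version of the model, for two replicas and $q=2,4$. They asked whether this happens in other models. In this note we consider the SYK quantum mechanics itself, and show that the answer depends on the boundary conditions in time.

Let $H$ be the SYK Hamiltonian of $N$ Majorana fermions with coupling $J$, and let $\Gamma_X$ be the product of the fermions in a set $X$. The quantity
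\begin{equation}\label{Z0}
|\tr(\Gamma_Xe^{-\beta H})|^2
\end{equation}
is a partition function of two decoupled replicas in which the fermions from $X$ are periodic and the others are antiperiodic. For $X=\emptyset$ it is the thermal one. When $X$ contains all fermions, it reduces to the model of \cite{AV} as $\beta\to0$, and for imaginary $\beta$ it is the spectral form factor with $(-1)^F$ inserted. Put
\begin{equation}\label{GS}
G=\frac iN\sum_{j=1}^N\psi^1_j\psi^2_j,\qquad \Sigma=J^2G^{q-1}.
\end{equation}
Both operators are odd under $\psi^2\to-\psi^2$, so at finite $N$ their averages vanish whenever \eqref{Z0} is nonzero. We prove that if $|X|\ge wN$ with $w>0$, then for all $a,b>0$ and all complex $\beta\ne0$ the quasi-average, defined as a lower limit, satisfies
\begin{equation}\label{main}
\prec aG+b\Sigma\succ\ \ge\ \frac{2\sqrt{abw}}{|\beta|}.
\end{equation}
This holds for quenched and for annealed disorder. For the bilinear source $G$ with a suitable time profile the lower bound is $(w/|\beta J|^2)^{1/q}$. For $X=\emptyset$ and real $\beta$ these quasi-averages are zero. The static source $G$ alone is covered by our lower bounds only for $q=2$.

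Nondiagonal saddle points of the thermal model and the spin glass question are discussed in \cite{GMV,AKTV,WBCK}. Quasi-averages on such saddle points, with a source nonlocal in time, are studied in \cite{AKV}. Wormhole saddle points for the spectral form factor and for the 0-dimensional model are described in \cite{SSS,SSSY}. The rigorous results \cite{ACKK,GPSZ,He} treat the thermal trace, whose weight is positive.

The closest works are \cite{BS,BSSV}. Bettaque and Swingle \cite{BS} derived the saddle point equations for the average of \eqref{Z0} and solved them numerically. They also noted that the off-diagonal correlator scales as $(w/(\beta J)^2)^{1/q}$ at high temperature. The large $q$ and double-scaled limits are worked out in \cite{BSSV}. Both papers explain off-diagonal order by the zero modes of the periodic fermions, and the selection rule of Sect.~4.1 underlies the chord expansion in \cite{BSSV}. Saddle point calculations do not decide which solution dominates. To our knowledge, Theorem~\ref{T1} is the first proof of a nonzero replica-off-diagonal quasi-average in the SYK model at fixed $q\ge4$.

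Sect.~2 defines the quasi-averages and gives a solvable example. The model and the theorems are stated in Sect.~3, and the proofs are in Sect.~4.

\section{Setup}
\subsection{Replicas and quasi-averages}

Let $N$ be even, and let $\psi_j$ be Hermitian matrices of size $2^{N/2}$ with $\{\psi_j,\psi_k\}=\delta_{jk}$. Put $\gamma_j=\sqrt2\,\psi_j$. For $S=\{j_1<\dots<j_k\}$ put $\Gamma_S=i^{\lfloor k/2\rfloor}\gamma_{j_1}\cdots\gamma_{j_k}$. These are Hermitian involutions, and they form an orthogonal basis of the space of matrices. The fermion parity is $\Gamma=\Gamma_{\{1,\dots,N\}}$.

As in \cite{QS}, we identify the Hilbert space of two replicas with the space of matrices $Y$, with the Hilbert--Schmidt product. The trace of a matrix is denoted by $\tr$, and the trace over the two-replica space by $\Tr$. The $2N$ Majorana operators are
\[
\psi_j^1Y=\psi_jY,\qquad \psi_j^2Y=-i\,\Gamma Y\Gamma\psi_j .
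\]
The operator $B_j=2i\psi^1_j\psi^2_j$ acts by $B_jY=\gamma_j\Gamma Y\Gamma\gamma_j$. It multiplies $\Gamma_S$ by $-1$ if $j\in S$, and by $1$ otherwise. Hence $\Gamma_S$ is an eigenvector of $NG=\frac12\sum_jB_j$ with eigenvalue $N/2-|S|$, and $\|G\|=1/2$.

For a set $X$ of even size, a Hermitian $H$ commuting with $\Gamma$, and $\beta\in\mathbb C$, define
\[
P_XY=\Big(\prod_{j\in X}B_j\Big)Y=\Gamma_XY\Gamma_X,\qquad \cL Y=-\beta HY-\bar\beta\,YH .
\]
Both operators are invariant under $\psi^2\to-\psi^2$. The partition function with a source and the order parameter are
\begin{equation}\label{ZQ}
Z_N(\mu)=\Tr\Big[P_X\Texp\int_0^1(\cL+\mu NV_t)\,dt\Big],\qquad
Q_N(\mu)=\frac1N\frac{\partial}{\partial\mu}\log Z_N(\mu).
\end{equation}
At $\mu=0$ the partition function equals \eqref{Z0}. We use two kinds of sources, both odd under the symmetry:
\begin{itemize}
\item the \emph{static source} $V_t=V=aG+b\Sigma$, where $a,b\ge0$;
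\item the \emph{bilinear source} $V_t=\nu(t)G$, where the \emph{profile} $\nu$ is a nonnegative step function with $\int_0^1\nu=1$. For $\nu=1$ this is the coupling of \cite{MQ}.
\end{itemize}
The quasi-average is obtained from $Q_N(\mu)$ by taking first $N\to\infty$ and then $\mu\to+0$.

The weight $P_Xe^{\cL}$ need not be a positive operator, but there is another positivity. For $0\le t_1\le\dots\le t_k\le1$ and $U_t=e^{-t\beta H}$, the unnormalized correlation function is
\begin{align}
\langle G(t_1)\cdots G(t_k)\rangle
&:=\Tr\big[P_Xe^{(1-t_k)\cL}G\cdots e^{(t_2-t_1)\cL}Ge^{t_1\cL}\big]\nonumber\\
&=\frac1{(2N)^k}\sum_{j_1,\dots,j_k}
\big|\tr\big(\Gamma_XU_{1-t_k}\gamma_{j_k}\cdots U_{t_2-t_1}\gamma_{j_1}U_{t_1}\big)\big|^2 .\label{pos}
\end{align}
Indeed, the map $Y\mapsto AYA^\dagger$ has trace $|\tr A|^2$. The conjugations by $\Gamma$ commute with the other maps and cancel for even $k$. For odd $k$ both sides vanish.

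We extend the bracket to all times by symmetry, and to polynomials in the commuting symbols $G(t)$ by linearity. For a polynomial $A$ in $G$ we write $[A]_I=|I|^{-1}\int_IA(t)\,dt$ and $\bar A=[A]_{[0,1]}$. The Dyson expansion gives
\begin{equation}\label{dyson}
Z_N=\sum_{k\ge0}Z_{N,k},\quad
Z_{N,k}=\frac{(\mu N)^k}{k!}\Big\langle\Big(\int_0^1V_t(t)\,dt\Big)^k\Big\rangle\ge0,\quad
Q_N=\frac{\sum_kkZ_{N,k}}{\mu N\,Z_N}.
\end{equation}
Only even $k$ contribute. So $Q_N(0)=0$ at finite $N$, provided $Z_N(0)\neq0$.

\subsection{Example}

Take $H=i\sum_{j<k}J_{jk}\psi_j\psi_k$ with independent centered Gaussian couplings of variance $J^2/N$. Let $\beta>0$, $V_t=G$ and $X=\{1,\dots,N\}$. An orthogonal change of variables gives $H=i\sum_k\epsilon_k\psi_{2k-1}\psi_{2k}$, and then
\[
Z_N(\mu)=\prod_{k=1}^{N/2}4\sinh^2\frac{E(\epsilon_k)}2,\qquad E(\epsilon)=\sqrt{\beta^2\epsilon^2+\mu^2}.
\]
The numbers $\pm\epsilon_k$ have a limiting semicircle density $\varrho$ with $\varrho(0)=1/(\pi J)$. Therefore
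\begin{equation}\label{ex}
\prec G\succ\ =\lim_{\mu\to+0}\frac12\int\frac{\mu}{E(\epsilon)}\coth\frac{E(\epsilon)}2\,\varrho(\epsilon)\,d\epsilon=\frac1{\beta J}.
\end{equation}
For $X=\emptyset$ one has $\cosh$ in place of $\sinh$, and the quasi-average is zero.

\section{SYK model with replicas}
\subsection{Model}

Fix an even $q\ge2$ and $J>0$. The SYK Hamiltonian is
\begin{equation}\label{H}
H=H(g)=\sigma\sum_{|S|=q}g_S\Gamma_S,\qquad \sigma^2=\frac{(q-1)!\,J^2}{2^qN^{q-1}},
\end{equation}
where $g$ is a standard Gaussian vector in $\mathbb R^d$, $d=\binom Nq$. In terms of the $\psi_j$ the couplings have the usual variance $(q-1)!J^2/N^{q-1}$, and $\cL=-\beta H(\psi^1)-(-1)^{q/2}\bar\beta H(\psi^2)$.

If $q$ divides $|X|$ and $\beta\ne0$, the lowest Taylor term of $\tr(\Gamma_Xe^{-\beta H})$ in $g$ is a nonzero multiple of the hyperpfaffian of the couplings inside $X$. In this case $Z_N(0)>0$ and $Q_N(0)=0$ almost surely.

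For $X=\{1,\dots,N\}$ and $V_t=G$, keeping the lowest order terms in \eqref{pos} gives
\[
\lim_{\beta\to+0}\beta^{-2N/q}\,\E Z_N(\beta^{2/q}A)
=\frac{N!}{N^N}\oint\frac{dx}{2\pi i\,x^{N+1}}\,e^{N(Ax+J^2x^q/q)} .
\]
Up to phase factors in $Z_N$ and $A$, this is the two-replica partition function of \cite{AV}. Its saddle point equation is
\begin{equation}\label{sp}
Ax+J^2x^q=1 .
\end{equation}

\subsection{Quasi-averages}

\begin{theorem}\label{T1}
Let $H$ be given by \eqref{H}, let $\beta\in\mathbb C\setminus\{0\}$ and $0<w\le1$, and let $|X|\ge wN$ be even. Fix $\mu,Q,D>0$. For all sufficiently large even $N$, each of the following holds with probability at least $1-e^{-DN}$.

\emph{(a)} If $a,b>0$ are fixed and
\[
(q-1)\mu Q+\frac{|\beta|^2Q^2}{4ab}<w,
\]
then the static source has $Z_N(\mu)>0$ and $Q_N(\mu)\ge Q$.

\emph{(b)} If
\[
\mu Q+|\beta|^2J^2Q^q<w,
\]
then there is a profile $\nu$ for which the bilinear source has $Z_N(\mu)>0$ and $Q_N(\mu)\ge Q$. The profile is constant on each of $L$ equal intervals, with $L$ independent of $N$. Its values may depend on $N$, $\mu$ and the sample.
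\end{theorem}

Part (b) is equation \eqref{sp} turned into an inequality valid at all temperatures. By \eqref{ex}, the constants obtained as $\mu\to+0$ are attained for $q=2$, $w=1$ and $\beta>0$, with $a=bJ^2$ in (a) and $\nu=1$ in (b). The order parameter can exceed $\|V\|$ because the weight is not positive.

For $M$ replicas coupled in pairs by the static source, the disorder-averaged order parameter is
\[
Q_N^{(M)}(\mu)=\E\big[Z_N^{M/2}Q_N\big]\big/\E\big[Z_N^{M/2}\big].
\]
We allow any real $M\ge0$. The value $M=2$ is the annealed model, and $M=0$ is the quenched one.

\begin{corollary}
For $H,\beta,w,X$ as in Theorem~\ref{T1}, all $a,b>0$ and every fixed $M\ge0$,
\[
\liminf_{\mu\to+0}\ \liminf_{N\to\infty}Q_N^{(M)}(\mu)\ge\frac{2\sqrt{abw}}{|\beta|}.
\]
\end{corollary}

In the thermal state the same sources produce no order.

\begin{theorem}\label{T2}
Let $X=\emptyset$ and let $\beta$ be real.

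\emph{(a)} For any Hermitian $H$ commuting with $\Gamma$ and any $\mu>0$, the static source has
\[
0\le Q_N(\mu)\le2(a+bJ^2)^2\mu+\frac1{\mu N}.
\]

\emph{(b)} If $H$ has the form \eqref{H} with $\|H\|\le hN$, then every profile has $0\le Q_N(\mu)\le C\sqrt\mu$ for $0<\mu\le1$, where $C$ depends only on $q,\beta,h$.
\end{theorem}

\section{Large $N$ estimates and quasi-averaging}

The proof of Theorem~\ref{T1} compares two estimates for the derivatives of the traces in \eqref{pos} with respect to $g$. A selection rule forces these derivatives to be large (Sects.~4.1 and 4.2). On the other hand, each derivative inserts $q$ fermions, so they are bounded by higher terms of the expansion \eqref{dyson} (Sects.~4.3 and 4.4). Hence the low orders of \eqref{dyson} cannot dominate.

Constants denoted by $C$ do not depend on $N$. We shall use the following remark. For $x,y\ge0$, and for $\vartheta>0$ small enough in terms of $C,\eps,D$,
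\begin{equation}\label{elem}
x\le y^{1-\vartheta}e^{\vartheta CN}\quad\Longrightarrow\quad x\le e^{\eps N}y+e^{-DN}.
\end{equation}
Indeed, if $x\ge e^{-DN}$, then $x^{1-\vartheta}\le y^{1-\vartheta}e^{\vartheta(C+D)N}$.

\subsection{Selection rule and norm bounds}

\begin{lemma}\label{L1}
As a function of $g$, each trace in the sum \eqref{pos} has no terms of degree less than $(|X|-k)/q$ in its expansion in Hermite polynomials.
\end{lemma}

\begin{proof}
Let $j\in X\setminus\{j_1,\dots,j_k\}$. Conjugation by $\Gamma\gamma_j$ reverses $\gamma_j$ and fixes the other generators. So the trace is odd under the simultaneous reversal of all $g_S$ with $S\ni j$. Every Hermite monomial in its expansion must then involve some $g_S$ with $S\ni j$. There are at least $|X|-k$ such indices $j$, and each $S$ contains at most $q$ of them.
\end{proof}

We need three norm bounds. The first two are
\begin{equation}\label{norms}
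\E e^{x\|H(g)\|}\le2^{N/2+1}e^{x^2J^2N/2}\quad(x\ge0),\qquad
\|H(y)\|\le J|y|\quad(y\in\mathbb C^d).
\end{equation}
The first follows from Wick's theorem, which gives $\E\tr H^{2n}\le2^{N/2}(2n-1)!!\,(\sigma^2d)^n$, and from $\sigma^2d\le J^2N$. In particular, for each $D$ there is $h$ with $\PP(\|H\|>hN)\le e^{-DN}$.

The second is a crude form of the commutation index bound of \cite{ACKK}. For $|S'|=q-1$, the involutions $\Gamma_{S'\cup\{j\}}$, $j\notin S'$, anticommute. So the squares of their expectations in any state sum to at most $1$. The sum of the squares over all $|S|=q$ is then at most $N^{q-1}/q!$. The Cauchy--Schwarz inequality gives $\|H(y)\|\le J|y|/2$ for real $y$, and the complex case follows.

The third bound concerns a complex function $\phi$ on $[-\frac12,\frac12]$ with Lipschitz constant $\operatorname{Lip}\phi$:
\begin{equation}\label{conj}
\big\|e^{-\phi(G)}\cL e^{\phi(G)}-\cL\big\|\le2q\|\cL\|\big(e^{q\operatorname{Lip}\phi/N}-1\big).
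\end{equation}
To see this, write $\cL=\sum_{|\ell|\le q}\cL_\ell$, where $\cL_\ell$ shifts the eigenvalue of $NG$ by $\ell$. Each $\cL_\ell$ is a Fourier coefficient of $x\mapsto e^{ixNG}\cL e^{-ixNG}$, so $\|\cL_\ell\|\le\|\cL\|$. Conjugation multiplies $\cL_\ell$ on the right by $e^{\phi(G)-\phi(G+\ell/N)}$ on the eigenspaces where $\cL_\ell\ne0$. This gives \eqref{conj}.

\subsection{A single sample}

For an entire function $v$ on $\mathbb C^d$ with values in a Hilbert space, put
\begin{equation}\label{Phi}
\Phi_\lambda(g)=\sum_{n\ge0}\frac{\lambda^n}{n!}\|\nabla^nv(g)\|^2=\E_\xi\|v(g+\sqrt\lambda\,\xi)\|^2 .
\end{equation}
Here $\|\nabla^nv\|^2=\sum_{S_1,\dots,S_n}\|\partial_{S_1}\cdots\partial_{S_n}v\|^2$, and $\xi$ is a standard complex Gaussian vector. We assume that
\begin{equation}\label{growth}
\|v(g)\|^2\le e^{C_0(N+\|H(g)\|)},\qquad g\in\mathbb C^d .
\end{equation}
By \eqref{norms}, this implies
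\begin{equation}\label{Phi1}
\Phi_\lambda(g)\le\Phi_1(g)\le e^{CN+C_0\|H(g)\|},\qquad0\le\lambda\le1.
\end{equation}

\begin{lemma}\label{L2}
Let $v$ satisfy \eqref{growth} and have no Hermite terms of degree less than $m$, where $0\le m\le N$. Fix $0<\lambda<1$ and $\eps,D>0$. For $N\ge N_0(q,J,C_0,\lambda,\eps,D)$, with probability at least $1-e^{-DN}$,
\[
(1+\lambda)^m\|v(g)\|^2\le e^{\eps N}\Phi_\lambda(g)+e^{-DN}.
\]
\end{lemma}

\begin{proof}
\emph{Comparison of nearby samples.} Fix $0\le\lambda_1<\lambda_2\le1$. Taylor's formula and the Cauchy--Schwarz inequality give $\|v(g+y)\|^2\le e^{|y|^2/\kappa}\Phi_\kappa(g)$ for $\kappa>0$. Averaging over a complex Gaussian shift of $g$, we get
\[
\Phi_{\lambda_1}(g+y)\le e^{|y|^2/(\lambda_2-\lambda_1)}\Phi_{\lambda_2}(g).
\]
Suppose that $\|H(g)\|\le KN$ and $|y|\le K\sqrt N$ with $K$ fixed. By \eqref{Phi}, $\Phi_{\lambda_1}(g+zy)$ is the squared norm of a vector-valued entire function of $z$. It is at most $e^{o(N)}\Phi_{\lambda_2}(g)$ on $|z|=1/\log N$. By \eqref{norms} and \eqref{Phi1}, it is at most $e^{CN}$ on $|z|=\sqrt N$. In Hadamard's three circles theorem at $z=1$, the outer circle has weight $\log\log N/\log(\sqrt N\log N)\to0$. So by \eqref{elem}, for any fixed $D'$ and large $N$,
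\begin{equation}\label{harnack}
\Phi_{\lambda_1}(g+y)\le e^{\eps N}\Phi_{\lambda_2}(g)+e^{-D'N}.
\end{equation}

\emph{Comparison with the mean.} Let $x$ be a number with $\PP(\Phi_{\lambda_2}\le x)\ge e^{-DN}$. For large $K$ the set $\mathcal A=\{\Phi_{\lambda_2}\le x,\ \|H\|\le KN\}$ has probability at least $e^{-DN}/2$. Gaussian concentration \cite{Mau} states that $\PP(\operatorname{dist}(g,\mathcal A)>t)\le e^{-t^2/4}/\PP(\mathcal A)$. Take $t=K\sqrt N$ with $K$ large and use \eqref{harnack}. For any $D'$ we find
\begin{equation}\label{tail}
\PP\big(\Phi_{\lambda_1}>e^{\eps N}x+e^{-D'N}\big)\le e^{-D'N}.
\end{equation}
Since $\E\Phi_{\lambda_1}^2\le e^{CN}$ and $D'$ is arbitrary, it follows that
\begin{equation}\label{mean}
\E\Phi_{\lambda_1}<e^{\eps N}x+e^{-DN}.
\end{equation}
The value $x=2\E\Phi_{\lambda_2}$ satisfies our assumption, by Markov's inequality. The value $x=e^{-\eps N}(\E\Phi_{\lambda_1}-e^{-DN})$ contradicts \eqref{mean}, so it does not. Therefore each of the bounds
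\begin{equation}\label{two}
\Phi_{\lambda_1}(g)\le2e^{\eps N}\E\Phi_{\lambda_2}+e^{-DN},\qquad
\E\Phi_{\lambda_1}\le e^{\eps N}\Phi_{\lambda_2}(g)+e^{-DN}
\end{equation}
holds with probability at least $1-e^{-DN}$.

\emph{Growth of the mean.} Let $v_j$ be the Hermite component of degree $j$. Then $\E\|\nabla^nv\|^2=\sum_{j\ge n}\frac{j!}{(j-n)!}\E\|v_j\|^2$, and so $\E\Phi_\lambda=\sum_{j\ge m}(1+\lambda)^j\E\|v_j\|^2$. For $0<\kappa<\lambda/2$ this gives
\[
(1+\lambda)^m\E\Phi_\kappa\le\Big(\frac{(1+\lambda)(1+\kappa)}{1+\lambda-\kappa}\Big)^m\E\Phi_{\lambda-\kappa}\le e^{2\kappa N}\E\Phi_{\lambda-\kappa}.
\]
Combine this with the first bound in \eqref{two} for the pair $(0,\kappa)$ and the second for the pair $(\lambda-\kappa,\lambda)$. Since $\eps$ and $\kappa$ are arbitrarily small and $D$ is arbitrarily large, the lemma follows.
\end{proof}

\subsection{Averaging over the times of insertions}

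A derivative in $g_S$ inserts $q$ fermions at one time, whereas the insertions of the source occur at independent times. The next lemma compares the two. Divide $[0,1]$ into $L$ equal intervals $\Delta$, called cells, and let $\Delta(t)$ be the cell containing $t$.

\begin{lemma}\label{L3}
Fix $h,\eps,D>0$. There is $L=L(q,\beta,h,\eps,D)$ with the following property. If $H$ has the form \eqref{H} with $\|H\|\le hN$, then for all $k\le N$, all integers $1\le r_i\le q$ and all $t_i\in[0,1]$,
\[
\Big\langle\prod_{i=1}^kG(t_i)^{r_i}\Big\rangle\le e^{\eps N}\Big\langle\prod_{i=1}^k[G^{r_i}]_{\Delta(t_i)}\Big\rangle+e^{-DN}.
\]
\end{lemma}

\begin{proof}
Let $I\subset(0,1]$ be a closed interval of positive length and let $R>1$. The two-constants theorem \cite{Ran} states that an entire function $F$ satisfies
\[
|F(0)|\le\big(\max_I|F|\big)^{1-\vartheta}\big(\max_{|z|=R}|F|\big)^{\vartheta}.
\]
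Here $\vartheta$ is the harmonic measure of the circle $|z|=R$, seen from $0$ in the disc slit along $I$. It tends to zero as $R\to\infty$, because a segment has positive capacity. By \eqref{elem}, there is $R=R(I,C,\eps,D)$ such that
\begin{equation}\label{extra}
\max_{|z|\le R}|F|\le e^{CN}\quad\Longrightarrow\quad|F(0)|\le e^{\eps N}\max_I|F|+e^{-DN}.
\end{equation}
We apply this twice. The parameters $\delta,\eta,L$ below are chosen in this order.

\emph{Step 1: separating the insertions.} Order the times so that $t_1\le\dots\le t_k$. If a cell $\Delta$ contains $k_\Delta$ of them, cut it into $k_\Delta$ equal intervals $E_i$ and assign these to the $t_i$ in order. For $u_i\in E_i$ put $t_i(z)=(1-z)t_i+zu_i$. Let $F(z)$ be the average over all $u_i\in E_i$ of
\[
\Tr\big[P_Xe^{(1-t_k(z))\cL}G^{r_k}\cdots e^{(t_2(z)-t_1(z))\cL}G^{r_1}e^{t_1(z)\cL}\big].
\]
This is an entire function. For $|z|\le1$ the moduli of the coefficients of $\cL$ sum to at most $|1-z|+|z|\le3$. Hence $|F(z)|\le2^Ne^{6|\beta|hN}$ there.

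Apply \eqref{extra} to $F(\delta z)$, with $I=[\frac12,1]$ and $\delta=1/R$. Note that $\delta$ does not depend on $L$. For real $z\in[0,1]$ the times $t_i(z)$ remain ordered. So for some $z_0\in[\delta/2,\delta]$,
\begin{equation}\label{step1}
\Big\langle\prod_iG(t_i)^{r_i}\Big\rangle\le e^{\eps N}\Big\langle\prod_i[G^{r_i}]_{I_i}\Big\rangle+e^{-DN},\qquad I_i=(1-z_0)t_i+z_0E_i.
\end{equation}
The intervals $I_i$ do not overlap. Each lies in its cell $\Delta_i=\Delta(t_i)$ and has length at least $\delta/(2Lk_{\Delta_i})$.

\emph{Step 2: spreading over the cells.} Put $\eta=\min\{\frac12,\eps\delta/(2q)\}$, and now let
\[
F(z)=\Big\langle\prod_i\big((1-z)[G^{r_i}]_{I_i}+z[G^{r_i}]_{\Delta_i}\big)\Big\rangle .
\]
Set
\[
f_i=(1-z)\frac{\mathbf 1_{I_i}}{|I_i|}+z\frac{\mathbf 1_{\Delta_i}}{|\Delta_i|},\qquad
\phi_t(G)=\sum_ix_iG^{r_i}\int_0^tf_i .
\]
Then $F(z)$ is the coefficient of $x_1\cdots x_k$ in
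\[
\Tr\Big[P_X\Texp\int_0^1\big(\cL+\partial_t\phi_t(G)\big)dt\Big]
=\Tr\Big[P_Xe^{\phi_1(G)}\Texp\int_0^1e^{-\phi_t(G)}\cL e^{\phi_t(G)}dt\Big].
\]
By Cauchy's formula it is enough to bound this expression for $|x_i|=1$. We have $\|\phi_1(G)\|\le N$. Also $|\int_0^tf_i|$ is at most $1$ for $t\notin\Delta_i$, and at most $1+|z|$ for $t\in\Delta_i$. Each power $x^r$ is $1$-Lipschitz on $[-\frac12,\frac12]$, so $\operatorname{Lip}\phi_t\le N+|z|k_{\Delta(t)}$. Since $\sum_\Delta k_\Delta\le N$, convexity gives
\[
\int_0^1e^{q\operatorname{Lip}\phi_t/N}dt\le\frac{e^q}L\sum_\Delta e^{q|z|k_\Delta/N}\le e^q\Big(1+\frac{e^{q|z|}}L\Big).
\]
By \eqref{conj}, $|F(z)|\le e^{CN}$ for $|z|\le(\log L)/q$, with $C$ independent of $L$. For large $L$ we may therefore use \eqref{extra} with $I=[1-\eta,1]$. Together with the positivity \eqref{pos}, it gives
\begin{equation}\label{step2}
\Big\langle\prod_i[G^{r_i}]_{I_i}\Big\rangle\le e^{\eps N}\Big\langle\prod_i\big([G^{r_i}]_{\Delta_i}+\eta[G^{r_i}]_{I_i}\big)\Big\rangle+e^{-DN}.
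\end{equation}

\emph{Step 3: removing the remainder.} Write $A\preceq A'$ if $A'-A$ is an integral of monomials in the $G(t)$ against a nonnegative measure. By \eqref{pos} this implies $\langle A\rangle\le\langle A'\rangle$. Group the factors in \eqref{step2} by the cell $\Delta$ and the power $r$. For a group of $n$ factors put $A=[G^r]_\Delta$ and $A_i=[G^r]_{I_i}$. The properties of the $I_i$ give $\sum_iA_i\preceq(2k_\Delta/\delta)A$. Hence
\[
\prod_i(A+\eta A_i)\preceq\sum_{p=0}^nA^{n-p}\frac{(\eta\sum_iA_i)^p}{p!}\preceq e^{2\eta k_\Delta/\delta}A^n .
\]
There are at most $q$ groups in each cell, so the total factor is at most $e^{2q\eta N/\delta}\le e^{\eps N}$. Combining this with \eqref{step1} and \eqref{step2}, and renaming $\eps$ and $D$, we obtain the lemma.
\end{proof}

\subsection{Periodic fermions}

\begin{proof}[Proof of Theorem~\ref{T1}]
We treat the two parts together, with the notation
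\begin{align*}
\text{(a)}\quad&(r,s,c)=\big(q-1,\,2,\,\tfrac1{4ab}\big),&\cM_k&=\langle\bar V^k\rangle,\\
\text{(b)}\quad&(r,s,c)=(1,\,q,\,J^2),&\cM_k&=\max_{\sum k_\Delta=k}\Big\langle\prod_\Delta[G]_\Delta^{k_\Delta}\Big\rangle .
\end{align*}
The number $L$ of cells will be fixed in Step 3. Put
\[
W_k=\frac{(\mu N)^k}{k!}\cM_k,\qquad W_*=\max_{k\le N}W_k .
\]
The hypothesis reads $r\mu Q+c|\beta|^2Q^s<w$. Choose $Q'>Q$ and $\theta>0$ such that
\[
\mu Q'+q\theta\le1,\qquad\alpha:=c|\beta|^2(Q'+s\theta/\mu)^s<w':=w-r\mu Q' .
\]
Choose $h$ with $\PP(\|H\|>hN)\le e^{-(D+1)N}$. We work on the event $\|H\|\le hN$.

\emph{Step 1: a lower bound for $W_*$.} Since $\tr H=0$, completeness of the $\Gamma_S$ and Jensen's inequality give
\[
\sum_{S\subset\{1,\dots,N\}}|\tr(\Gamma_XU_1\Gamma_S)|^2=2^{N/2}\tr U_1^\dagger U_1\ge2^N .
\]
So one of the terms is at least $1$. For the corresponding $k=|S|$, formula \eqref{pos} gives $\langle G(0)^k\rangle\ge k!(2N)^{-k}\ge e^{-2N}$. Apply Lemma~\ref{L3} with $(\eps,D)=(1,3)$, and call its number of cells $L_0$. We get $\langle[G]_{[0,1/L_0]}^k\rangle\ge e^{-4N}$, and hence $\langle\bar G^k\rangle\ge(e^4L_0)^{-N}$.

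Now $\cM_k\ge a^k\langle\bar G^k\rangle$ in (a), $\cM_k\ge\langle\bar G^k\rangle$ in (b), and $N^k/k!\ge1$. Thus
\begin{equation}\label{lower}
W_*\ge e^{-C_*N},
\end{equation}
with $C_*\ge0$ independent of $L$.

\emph{Step 2: derivatives in the couplings.} Let $k\le\mu Q'N$. Let $A=\bar V^k$ in (a). In (b) let $A=\prod_\Delta[G]_\Delta^{k_\Delta}$ be any of the monomials of degree $k$. By \eqref{pos}, $\langle A\rangle=\|v(g)\|^2$, where $v$ is the vector of the traces, with constant weights, in the $L^2$ space of the times and indices of the insertions. The function $v$ is entire. Each trace is at most $2^{N/2}e^{|\beta|\|H(g)\|}$ in modulus, so \eqref{growth} holds with $C_0$ independent of $k$ and $L$. At most $rk$ fermions are inserted. By Lemma~\ref{L1}, $v$ has no Hermite terms of degree less than $w'N/q$.

We claim that for any $\eps,D''>0$, a suitable $L$, large $N$ and all $n\le\theta N$,
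\begin{equation}\label{der}
\|\nabla^nv\|^2\le\Big(\frac{|\beta|^2N}q\Big)^n\big(e^{\eps N}c^n\cM_{k+sn}+e^{-D''N}\big).
\end{equation}
Write $A=\int A(\mathbf u)\,d\mathbf u$, where $d\mathbf u$ is the uniform probability measure on the allowed times of its $k$ insertions. By Duhamel's formula, $\partial_S$ inserts $-\beta\sigma\Gamma_S$ at a time which is then integrated over $[0,1]$. In a sum of squared moduli, the sum over $|S|=q$ is at most $1/q!$ times the sum over all ordered $q$-tuples of indices. Also $\sigma^2(2N)^q/q!=J^2N/q$. Minkowski's inequality and \eqref{pos} therefore give
\begin{equation}\label{mink}
\|\nabla^nv\|^2\le\Big(\frac{|\beta|^2N}q\Big)^n\int d\mathbf u\,\bigg(\int_{[0,1]^n}\Big\langle A(\mathbf u)\prod_{i=1}^nJ^2G(t_i)^q\Big\rangle^{1/2}d\mathbf t\bigg)^2 .
\end{equation}

In (b), regard the bracket as having $k+qn\le N$ insertions of $G$. Lemma~\ref{L3}, with a large enough error exponent, bounds it by $e^{\eps N}J^{2n}\cM_{k+qn}+e^{-D''N}$. This proves \eqref{der}.

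In (a), use $J^2G^q=G\Sigma$ to write the bracket as $\rho(\mathbf u,\mathbf t,\mathbf t)$, where
\[
\rho(\mathbf u,\mathbf t,\mathbf t')=\Big\langle A(\mathbf u)\prod_iG(t_i)\prod_i\Sigma(t_i')\Big\rangle .
\]
Let $\tilde\rho$ be obtained by averaging each of the $k+2n$ times over its cell. Expand $V=aG+bJ^2G^{q-1}$ and apply Lemma~\ref{L3} to each term. The coefficients sum to at most $e^{CN}$, so we can arrange that $\rho\le e^{\eps N/2}\tilde\rho+\frac12e^{-D''N}$.

For fixed $\mathbf u$, the function $\tilde\rho$ depends only on the lists $\tau,\tau'$ of occupation numbers of the cells by $\mathbf t$ and $\mathbf t'$. There are at most $(n+1)^L$ lists. Let $p_\tau$ be the volume of the set of $\mathbf t$ with list $\tau$. By the Cauchy--Schwarz inequality and positivity,
\begin{align*}
\Big(\sum_\tau p_\tau\,\tilde\rho(\mathbf u,\tau,\tau)^{1/2}\Big)^2
&\le(n+1)^L\sum_\tau p_\tau^2\,\tilde\rho(\mathbf u,\tau,\tau)\\
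&\le(n+1)^L\sum_{\tau,\tau'}p_\tau p_{\tau'}\,\tilde\rho(\mathbf u,\tau,\tau').
\end{align*}
The integral of the last sum over $\mathbf u$ is $\langle\bar V^k\bar G^n\bar\Sigma^n\rangle$. So the $\mathbf u$-integral in \eqref{mink} is at most
\[
2(n+1)^Le^{\eps N/2}\langle\bar V^k\bar G^n\bar\Sigma^n\rangle+e^{-D''N}.
\]
Finally,
\[
\cM_{k+2n}\ge\binom{2n}n(ab)^n\langle\bar V^k\bar G^n\bar\Sigma^n\rangle\ge\frac{(4ab)^n}{2n+1}\langle\bar V^k\bar G^n\bar\Sigma^n\rangle .
\]
This proves \eqref{der} in (a).

\emph{Step 3: the low orders are negligible.} Put $D'=C_*+\mu+2$ and $D''=D'+|\beta|^2$. The terms with $n>\theta N$ in \eqref{Phi} sum to at most $\lambda^{\theta N}\Phi_1$. By \eqref{Phi1}, we can fix $\lambda\in(0,1)$, independently of $L$, so small that this is at most $e^{-D'N}$ and that
\[
\eps:=\frac{w'\log(1+\lambda)-\lambda\alpha}{4q}>0 .
\]
Now fix $L$ so that \eqref{der} holds with these $\eps$ and $D''$.

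There are polynomially many functions $v$. So, outside an event of probability $e^{-(D+1)N}$, Lemma~\ref{L2} holds for all of them with $m=w'N/q$ and error term $e^{-D'N}$. Together with \eqref{der}, it gives
\[
(1+\lambda)^{w'N/q}\cM_k\le e^{2\eps N}\sum_{n\le\theta N}\frac{(\lambda c|\beta|^2N/q)^n}{n!}\cM_{k+sn}+3e^{(\eps-D')N}.
\]
Multiply by $(\mu N)^k/k!$, which is at most $e^{\mu N}$. Since $k+sn\le N$,
\[
\frac{(\mu N)^k}{k!}\cM_{k+sn}=\frac{(k+sn)!}{k!\,(\mu N)^{sn}}W_{k+sn}\le(Q'+s\theta/\mu)^{sn}W_* .
\]
The error term is at most $W_*$, by \eqref{lower}. We obtain $(1+\lambda)^{w'N/q}W_k\le2e^{2\eps N+\lambda\alpha N/q}W_*$, that is,
\begin{equation}\label{low}
W_k\le2e^{-2\eps N}W_*\qquad\text{for all }k\le\mu Q'N .
\end{equation}

\emph{Step 4: the order parameter.} In (a) we have $Z_{N,k}=W_k$ and $Z_N\ge W_*$.

In (b), let $k_*$ and $(k_\Delta)$ attain $W_*$. By \eqref{low}, $k_*>0$. Take $\nu=Lk_\Delta/k_*$ on the cell $\Delta$. Then $Z_{N,k}$ is $(\mu N)^k/k!$ times a multinomial average of the brackets defining $\cM_k$, so $Z_{N,k}\le W_k$. For $k=k_*$ the most probable outcome of this multinomial distribution is its mean $(k_\Delta)$. Hence $Z_N\ge(N+1)^{-L}W_*$.

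In both cases $Z_N>0$, and by \eqref{low} the orders $k\le\mu Q'N$ carry an exponentially small fraction of $Z_N$. By \eqref{dyson}, $Q_N(\mu)\ge(1-o(1))Q'\ge Q$.
\end{proof}

\begin{proof}[Proof of the Corollary]
Step 1 shows that $Z_N>0$ for every sample, since each sample has $\|H\|\le hN$ for some $h$. Fix $\mu$ and $Q$ satisfying the hypothesis of Theorem~\ref{T1}(a). By \eqref{norms} and \eqref{lower}, $\E Z_N^M\le e^{CN}$ and $\E Z_N^{M/2}\ge e^{-CN}$. The event $Q_N<Q$ has probability at most $e^{-DN}$, with $D$ as large as we like. By the Cauchy--Schwarz inequality, its weight in the definition of $Q_N^{(M)}$ tends to zero. Since $Q_N\ge0$ always, $\liminf_NQ_N^{(M)}(\mu)\ge Q$. Every positive $Q<2\sqrt{abw}/|\beta|$ is allowed for small $\mu$.
\end{proof}

\subsection{Antiperiodic fermions}

\begin{proof}[Proof of Theorem~\ref{T2}]
Here $\cL$ is Hermitian. Put $\rho=e^{-\beta H}$, so that $Z_N(0)=(\tr\rho)^2$. For real $x$, expanding $e^{xNG}=\prod_j(\cosh\frac x2+B_j\sinh\frac x2)$ gives
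\begin{align*}
\Tr\big(e^{\cL}e^{xNG}\big)
&=\sum_{|S|\ \mathrm{even}}\big(\cosh\tfrac x2\big)^{N-|S|}\big(\sinh\tfrac x2\big)^{|S|}(\tr\rho\Gamma_S)^2\\
&=\tr\Big[(\rho\otimes\rho)\prod_j\big(\cosh\tfrac x2+i\sinh\tfrac x2\ \gamma_j\otimes\gamma_j\big)\Big].
\end{align*}
Each factor in the product is $\sqrt{\cosh x}$ times a unitary matrix. Therefore
\begin{equation}\label{LB}
\Tr\big(e^{\cL}e^{xNG}\big)\le Z_N(0)(\cosh x)^{N/2}\le Z_N(0)e^{Nx^2/4}.
\end{equation}
This inequality and its proof are due to Leone and Bittel; see the account in \cite[Sect.~2.6]{JM}.

By \eqref{dyson}, Jensen's inequality and $Z_N(\mu)\ge Z_N(0)$,
\begin{equation}\label{jensen}
0\le\mu NQ_N(\mu)\le\log\frac{Z_N(e\mu)}{Z_N(\mu)}\le\log\frac{Z_N(e\mu)}{Z_N(0)} .
\end{equation}

(a) With $\Lambda=a+bJ^2$ we have $e^{\mu NV}\le e^{\mu\Lambda NG}+e^{-\mu\Lambda NG}$. The Golden--Thompson inequality and \eqref{LB} give $Z_N(\mu)\le2Z_N(0)e^{N\Lambda^2\mu^2/4}$. Now use \eqref{jensen}.

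(b) Let $\mu\le e$. Let $\tilde\nu$ be obtained by averaging $\nu$ over each of $L$ cells, and put $f(t)=\mu\int_0^t(\nu-\tilde\nu)$. Then $f(1)=0$, $|f|\le\mu$, $\int|f|\le\mu/L$ and $\int\tilde\nu^2\le L$. We can write
\[
Z_N(\mu)=\Tr\Texp\int_0^1\big(\cL+\mu\tilde\nu(t)NG+\mathcal R_t\big)dt,\qquad
\mathcal R_t=e^{-f(t)NG}\cL e^{f(t)NG}-\cL .
\]
By \eqref{conj}, $\int\|\mathcal R_t\|dt\le CN\mu/L$. Apply H\"older's inequality for Schatten norms to the Trotter product, and then the Golden--Thompson inequality and \eqref{LB}:
\[
\log Z_N(\mu)\le\frac{CN\mu}L+\int_0^1\log\Tr e^{\cL+\mu\tilde\nu(t)NG}dt\le\log Z_N(0)+\frac{CN\mu}L+\frac{NL\mu^2}4 .
\]
Take $L=\lceil\mu^{-1/2}\rceil$ and use \eqref{jensen}.
\end{proof}

\section{Conclusion}

The symmetry breaking found in the 0-dimensional model persists in the SYK quantum mechanics at all nonzero complex $\beta$, provided that a positive fraction of the fermions is periodic. It is present in a typical single sample. It is caused by the boundary conditions: in the thermal state at positive temperature the same sources leave no off-diagonal order.

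Theorem~\ref{T1} gives lower bounds only. For $q\ge4$ we have not proved that the quasi-averages exist as limits or are finite, nor that the static source $G$ alone produces order. It would be interesting to settle these points and to identify the limit with the wormhole solution of \cite{BS,BSSV}.

\end{document}
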